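# Interior point iterates for the sufficient linear complementarity problem: convergence under step bounds, and cycling with full steps

Claude

*Autonomous unpublished manuscript*

Bonnans and Gonzaga proved that feasible primal-dual Newton methods for the monotone linear complementarity problem have convergent iterates. Their theorem assumes a strictly complementary solution, R-linear decrease of the gap, iterates in a wide neighborhood of the central path, and little centering outside a narrow one.

We extend this theorem to all sufficient, or $P_*(\kappa)$, problems with an interior point. Strict complementarity is dropped, and the gap need only tend to zero. For $\kappa>0$ the narrow neighborhood has radius of order $1/(1+\kappa)$, and steps that begin or end outside it must also respect an explicit cap on the steplength. The iterates then converge, and their limit is the end point of the central path when the total centering is infinite. The cap cannot be omitted: for every $\kappa>0$ there is a strictly complementary $P_*(\kappa)$ problem on which full steps with arbitrarily little centering give nonconvergent iterates.

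## 1. Introduction

We study the horizontal linear complementarity problem

$$
xs=0,\qquad Qx+Rs=b,\qquad x,s\ge 0, \tag{P}
$$

with $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We assume that it is a $P_*(\kappa)$ problem for some $\kappa\ge0$:

$$
Qu+Rv=0\quad\Longrightarrow\quad u^Tv\ge-4\kappa\sum_{i:\,u_iv_i>0}u_iv_i. \tag{1}
$$

Monotone problems are the case $\kappa=0$. The class is due to Kojima, Megiddo, Noma and Yoshise (1991). Väliaho (1996) showed that the matrices with finite $\kappa$ are the sufficient matrices of Cottle, Pang and Venkateswaran (1989).

A primal-dual Newton method chooses at each iteration a centering parameter $\gamma_k$ and a steplength $\theta_k$. We take a feasible method that stays in a wide neighborhood of the central path and drives the gap $x^Ts$ to zero, and ask whether its iterates converge. With $\chi=(1+2\kappa)/\sqrt{1+4\kappa}$, our answers are as follows.

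- They converge if they stay in the Euclidean neighborhood of radius $1/(4\chi^2)$, whatever the parameters.
- They also converge if they leave that neighborhood, under two conditions. Steps that begin outside it must have $\theta_k\gamma_k$ below an explicit bound. If $\kappa>0$, steps that begin or end outside it must have $\theta_k\le\bar\theta<2/(1+\chi)$.
- For every $\kappa>0$, the bound on $\theta_k\gamma_k$ alone is not enough, even if it may depend on the problem.

For linear programming, convergence of the iterates was proved by Tapia, Zhang and Ye (1995) when $\gamma_k$ decreases fast, and by Gonzaga and Tapia (1997) for the predictor-corrector method. The closest work is Theorem 3.2 of Bonnans and Gonzaga (1996), which treats general parameters for monotone, strictly complementary problems with an R-linearly convergent gap. Our Theorem 3.2 contains it. Bonnans and Potra (1997) carried that analysis over to infeasible methods.

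For sufficient problems, Stoer and Wechs (1998) proved that the interior point paths converge. Convergence of the iterates is known for superlinearly convergent methods, even without strict complementarity; see Potra (2001) and Potra and Stoer (2009). We know of no earlier theorem for sufficient problems that covers general parameters, linearly convergent methods included, and identifies the limit.

From Gonzaga and Tapia, and from Bonnans and Gonzaga, we take the idea of projecting the iterates on the optimal face. There these authors obtain a perturbed descent method for the logarithmic barrier. This rests on an orthogonality between large and small variables that can fail when $\kappa>0$. We keep both groups of variables, and find that in the limit they take a Newton step with two different steplengths. The cap on $\theta_k$ controls the ratio of the two.

Section 2 describes the problem and §3 states the results. Section 4 studies the limiting iteration. Sections 5 and 6 relate it to the algorithm and prove convergence. Section 7 constructs the example.

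**Conventions.** Products, quotients and square roots of vectors are componentwise. The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $w_{\min}$ is the least component of $w$. Constants in $O(\cdot)$ may depend on the problem and on fixed parameters, but not on the point or the iteration. We write $x\approx\mu$ if all components of $x$ lie between two fixed positive multiples of $\mu$.

## 2. The sufficient linear complementarity problem

Put
$$
c=\frac{2\kappa}{1+2\kappa},\qquad \chi=\frac1{\sqrt{1-c^2}}=\frac{1+2\kappa}{\sqrt{1+4\kappa}},
$$
so that $1\le\chi^2\le1+\kappa$. Since $(1+c)/(1-c)=1+4\kappa$, the inequality in (1) is equivalent to

$$
u^Tv\ge-c\,\|uv\|_1. \tag{2}
$$

A subspace of $\mathbb R^r\times\mathbb R^r$ on which (2) holds is called a $P_*(\kappa)$ subspace. The next estimates are standard. Ma, Végh and Vladu (2026) show that the constant $\chi$ in (i) is exact.

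**LEMMA 2.1.** *Let $W\subset\mathbb R^r\times\mathbb R^r$ be a $P_*(\kappa)$ subspace.*

(i) *If $x,s>0$, $(u,v)\in W$ and $su+xv=f$, then*
$$\max\{\|u\sqrt{s/x}\|,\ \|v\sqrt{x/s}\|\}\le\chi\,\|f/\sqrt{xs}\|.$$
*Hence $\dim W\le r$. If $\dim W=r$, the equation has a unique solution in $W$ for every $f$.*

(ii) *If $(x,s)\ge0$ and $(x',s')\ge0$ differ by an element of $W$, then*
$$x^Ts'+x'^Ts\le(1+4\kappa)(x^Ts+x'^Ts').$$

PROOF. (i) Call the two norms on the left $A_1,A_2$. By (2) and the Cauchy–Schwarz inequality,
$$\|f/\sqrt{xs}\|^2\ge A_1^2+A_2^2-2cA_1A_2\ge(1-c^2)\max\{A_1,A_2\}^2.$$

(ii) The positive components of $(x-x')(s-s')$ sum to at most $x^Ts+x'^Ts'$. Apply the inequality in (1). ∎

From now on $W=\{(u,v)\mid Qu+Rv=0\}$. It has dimension $n$.

**Notation.** Let $F=\{(x,s)\ge0\mid Qx+Rs=b\}$, and assume that $F^0=\{(x,s)\in F\mid x,s>0\}$ is nonempty. Write $z=(x,s)$ and $\mu=x^Ts/n$. Given $\bar\mu>0$ and $\epsilon\in(0,1]$, the wide and narrow neighborhoods are
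$$
F_\epsilon=\{z\in F^0\mid \mu\le\bar\mu,\ xs\ge\epsilon\mu e\},\qquad
\mathcal N_\alpha=\{z\in F^0\mid \mu\le\bar\mu,\ \|xs/\mu-e\|\le\alpha\}.
$$
Lemma 2.1(ii), with a fixed $(x',s')\in F^0$, shows that $F_\epsilon$ is bounded. All our sequences in $F_\epsilon$ have $\mu\to0$, so the solution set $\mathscr F$ of (P) is nonempty.

**The optimal face.** By Lemma 2.1(ii), any two solutions satisfy $x^Ts'=x'^Ts=0$. Hence $\mathscr F$ is convex, and for each $i$ at least one of $x_i,s_i$ vanishes on all of $\mathscr F$.

Exchanging $x_i$ with $s_i$ preserves (1), the neighborhoods and the Newton steps. As in Bonnans and Gonzaga (1996), we may therefore assume that $s=0$ on $\mathscr F$. Let $B$ be the set of indices $i$ with $x_i>0$ in some solution, and let $T$ be its complement. Strict complementarity would mean $T=\varnothing$.

The relative interior $\mathscr F^0$ consists of the solutions with $x_B>0$. We fix one of them, $(\bar x,0)$.

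The following orders of magnitude are known; see Monteiro and Wright (1994) and Illés, Peng, Roos and Terlaky (2000). We include a short proof.

**LEMMA 2.2.** *In $F_\epsilon$ we have $x_B\approx1$, $s_B\approx\mu$, $x_T\approx\sqrt\mu$ and $s_T\approx\sqrt\mu$.*

PROOF. Since $xs\approx\mu$, upper bounds suffice. We know that $x_B=O(1)$, and Lemma 2.1(ii) with $(\bar x,0)$ gives $s_B=O(\mu)$.

Let $t=\|(x_T,s_T)\|$, and suppose that $t/\sqrt\mu\to\infty$ along a sequence. The vectors $(x_T,s)/t$ are bounded and lie in the subspace $\{(u_T,v)\mid(u,v)\in W\}$. A limit point gives $(u,v)\in W$ with $v_B=0$, $u_Tv_T=0$ and $0\ne(u_T,v_T)\ge0$. Adding a small positive multiple of $(u,v)$ to $(\bar x,0)$ gives a solution with $(x_T,s_T)\ne0$, a contradiction. ∎

**The reduced problem.** Put $r=|B|$ and
$$
L=\{u_B\mid (u,0)\in W,\ u_T=0\},\qquad M=\{v_B\mid (u,v)\in W\}.
$$

**LEMMA 2.3.** *$L\times M$ is a $P_*(\kappa)$ subspace of dimension $r$.*

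PROOF. Let $p\in L$ and $(u,v)\in W$. Adding $tp$ to $u_B$ keeps $(u,v)$ in $W$. Apply (2), divide by $t$ and let $t\to\infty$. This gives (2) for $(p,v_B)$, so $\dim L+\dim M\le r$.

The subspace $\{(u,v)\in W\mid v_B=0\}$ has dimension $n-\dim M$. Its image under $(u,v)\mapsto(u_T,v_T)$ is a $P_*(\kappa)$ subspace, and the kernel is a copy of $L$. Hence $n-\dim M\le|T|+\dim L$. ∎

Define
$$
\mathscr X=\bar x_B+L,\qquad \mathscr Z=\{(y,\sigma)\in\mathscr X\times M\mid y,\sigma>0\}.
$$
If $(x,s)\in F^0$, then $(x-\bar x,s)\in W$, so $(\bar x_B,s_B)\in\mathscr Z$.

Lemma 4.1 will show that exactly one $(y^*,\sigma^*)\in\mathscr Z$ satisfies $y^*\sigma^*=e$. The *central solution* $z^*$ is the point of $\mathscr F$ with $x_B=y^*$.

Along the central path $xs=\mu e$, Lemma 2.2 shows that every limit point of $(x_B,s_B/\mu)$ as $\mu\to0$ is such a pair. So $z^*$ is the end point of the path. If $\kappa=0$, then $M=L^\perp$ and $z^*$ is the analytic center of $\mathscr F$.

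## 3. Main results

**The Newton step.** For $z\in F_\epsilon$ and $\gamma\in[0,1]$, the Newton direction solves

$$
su+xv=\gamma\mu e-xs,\qquad (u,v)\in W. \tag{3}
$$

We use the algorithmic model of Bonnans and Gonzaga.

**ALGORITHM 3.1.** *Start from $z^0\in F_\epsilon$. For $k=0,1,\dots$, choose $\gamma_k\in[0,1]$ and solve (3) at $z^k$. Then choose $\theta_k\in(0,1]$ such that $z^{k+1}=z^k+\theta_k(u,v)$ lies in $F_\epsilon$.*

We write $\lambda_k=\theta_k\gamma_k$.

**Convergence.** Let $\alpha=1/(4\chi^2)$. If $\kappa=0$, put $\bar\theta=1$ and $\bar\lambda=\epsilon/(4\sqrt n)$. If $\kappa>0$, fix $\bar\theta\in(0,2/(1+\chi))$ and put

$$
\eta=1-\frac{c\,(2-\bar\theta)}{2\sqrt{1-\bar\theta}},\qquad
\bar\lambda=\frac{\eta\,(1-\bar\theta)\,\epsilon}{4\chi\sqrt n}. \tag{4}
$$

Since $4(1-\bar\theta)=(2-\bar\theta)^2-\bar\theta^2$, the condition $\bar\theta<2/(1+\chi)$ says exactly that $\eta>0$.

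**THEOREM 3.2.** *Let (P) be a $P_*(\kappa)$ problem, and let Algorithm 3.1 generate $(z^k)$ with $\mu_k\to0$. Assume that for all large $k$:*

(A) *$\lambda_k\le\bar\lambda$, unless $z^k\in\mathcal N_\alpha$;*

(B) *$\theta_k\le\bar\theta$, unless both $z^k$ and $z^{k+1}$ lie in $\mathcal N_\alpha$.*

*Then:*

(i) *$(z^k)$ converges to a point of $\mathscr F^0$.*

(ii) *If $\sum\lambda_k=\infty$, the limit is $z^*$.*

(iii) *If $\sum\theta_k\sqrt{\mu_k}<\infty$, in particular if $\mu_k\to0$ R-linearly, then $\sum\|z^{k+1}-z^k\|<\infty$.*

The theorem has the following consequences.

(a) *Path following methods.* A method that stays in $\mathcal N_\alpha$ satisfies (A) and (B), and $\alpha\ge1/(4+4\kappa)$. This covers short step methods, largest step methods and predictor-corrector methods such as that of Miao (1995), when they are run with radii at most $\alpha$. Short step and predictor-corrector methods have $\sum\lambda_k=\infty$, so they converge to $z^*$.

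(b) *Damped methods in the wide neighborhood.* Suppose that $\theta_k\le\min\{\bar\theta,\bar\lambda\}$ and $\inf\gamma_k>0$. By Lemma 5.1, $\mu_{k+1}=(1+O(\theta_k))\mu_k$, so $\mu_k\to0$ forces $\sum\theta_k=\infty$. Again the limit is $z^*$.

(c) *Monotone problems.* For $\kappa=0$, condition (B) is empty and $\alpha=1/4$. We recover the theorem of Bonnans and Gonzaga, without strict complementarity or a rate for the gap.

The second result shows that (B) can be deleted only for $\kappa=0$.

**THEOREM 3.3.** *For every $\kappa>0$ there are a $P_*(\kappa)$ problem with a strictly complementary solution, and an $\epsilon>0$, with the following property. For every $\lambda\in(0,1)$, Algorithm 3.1 has a run in $F_\epsilon$ with*
$$\theta_k=1,\qquad 0<\gamma_k\le\lambda,\qquad \mu_{k+1}\le\lambda\mu_k\qquad\text{for all }k,$$
*in which $(x^k)$ is nonconstant and has period 7.*

## 4. Descent properties of the reduced problem

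This section concerns only $\mathscr Z$, and we assume $r\ge1$. For $(y,\sigma)\in\mathscr Z$ let $w=y\sigma$. The *reduced direction* $(p,q)\in L\times M$ is defined by

$$
\sigma p+y(\sigma+q)=e. \tag{5}
$$

Put $h=p/y$ and $g=q/\sigma$, so that $w(h+g)=e-w$. Write $\|h\|_w=\|\sqrt w\,h\|$. Applying (2) to $(\pm p,q)$, and using Lemma 2.1(i), we get

$$
|p^Tq|\le c\|h\|_w\|g\|_w,\qquad \|h\|_w,\ \|g\|_w\le\chi\|(e-w)/\sqrt w\|. \tag{6}
$$

Call $(y,\sigma)$ *normalized* if $e^Tw=r$. In that case $\|(e-w)/\sqrt w\|^2=\sum 1/w_i-r\le r/w_{\min}$, so

$$
\|h\|_\infty,\ \|g\|_\infty\le\chi\sqrt r/w_{\min}. \tag{7}
$$

Let $\psi(t)=t-1-\log t$ and $\Psi(y,\sigma)=\sum\psi(y_i\sigma_i)$. On normalized pairs, $\Psi$ is the centrality term of the Tanabe–Todd–Ye potential (Todd and Ye 1990). The series of the logarithm gives

$$
\psi(1+t)\le t^2\Big(\frac12+\frac{|t|}{3(1-|t|)}\Big),\qquad|t|<1. \tag{8}
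$$

**LEMMA 4.1.** *There is a unique $(y^*,\sigma^*)\in\mathscr Z$ with $y^*\sigma^*=e$. On compact subsets of $\mathscr Z$,*
$$\|p\|\approx\|y-y^*\|=O(\|w-e\|).$$

PROOF. On a sublevel set of $\Psi$ in $\mathscr Z$ we have $w\approx1$. Lemma 2.1(ii) bounds $y$ and $\sigma$ from above, and hence also from below. So $\Psi$ attains its minimum on $\mathscr Z$. Its derivative along $(p,q)$ is $-\sum(1-w_i)^2/w_i$, so $w=e$ at a minimizer $(y^*,\sigma^*)$.

Every point of $\mathscr Z$ satisfies
$$
\sigma(y-y^*)+y^*(\sigma-\sigma^*)=w-e,\qquad
\sigma p+\sigma^*(y-y^*)+y(\sigma+q-\sigma^*)=0 .
$$
Lemma 2.1(i), applied to the first identity, gives uniqueness and $\|y-y^*\|=O(\|w-e\|)$. In the second identity, move either of the first two terms to the right. The same lemma then bounds each of $\|p\|$ and $\|y-y^*\|$ by a multiple of the other. ∎

**Damped steps.** We shall see that an iteration acts on $\mathscr Z$ like $(y,\sigma)\mapsto(y+\tau p,\sigma+\tau'q)$, where $\tau\approx\theta\gamma$ and $\tau'=\tau/(1-\theta+\tau)$.

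**LEMMA 4.2.** *Let $\kappa>0$ and $0<\theta\le\bar\theta$. Let $(y,\sigma)$ be normalized, and let*
$$0\le\tau\le\frac{\eta(1-\bar\theta)w_{\min}}{2\chi\sqrt r},\qquad\tau'=\frac\tau{1-\theta+\tau}.$$
*Then $\|\tau h\|_\infty,\|\tau'g\|_\infty\le1/2$, and*
$$\Psi(y+\tau p,\sigma+\tau'q)\le(1-\eta\tau/6)\,\Psi(y,\sigma).$$

PROOF. We may assume $\tau>0$. Both $\tau$ and $\tau'$ are at most $\eta w_{\min}/(2\chi\sqrt r)$, and $\tau'\ge\tau/2$. The first claim follows from (7).

Put $\Delta=\tau\|h\|_w^2+\tau'\|g\|_w^2$. The new products are $w(e+\tau h)(e+\tau'g)$, and $w-e=-w(h+g)$. Hence the change in $\Psi$ equals
$$
-\Delta-(\tau+\tau'-\tau\tau')\,p^Tq+\sum_i\big[\psi(1+\tau h_i)+\psi(1+\tau'g_i)\big].
$$

Now $\tau+\tau'-\tau\tau'=(2-\theta)\tau'$. Also $\tau\ge(1-\theta)\tau'$, so $\Delta\ge2\tau'\sqrt{1-\theta}\,\|h\|_w\|g\|_w$. By (6), the middle term is at most
$$
\frac{c(2-\theta)}{2\sqrt{1-\theta}}\,\Delta\le(1-\eta)\Delta,
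$$
because the fraction increases with $\theta$. By (8), the last sum is at most $\tau^2\|h\|^2+\tau'^2\|g\|^2\le\eta\Delta/2$. So $\Psi$ decreases by at least $\eta\Delta/2$.

Finally, $\psi(t)\le(1-t)^2/t$ gives
$$\Psi(y,\sigma)\le\|h+g\|_w^2\le(1/\tau+1/\tau')\Delta\le3\Delta/\tau.\qquad∎$$

**Steps near the center.** Here the two groups of variables contract separately, so the ratio of the steplengths does not matter. Put $\xi=y/y^*-e$ and $\zeta=\sigma/\sigma^*-e$.

**LEMMA 4.3.** (i) *If $\beta=\chi\|w-e\|<1$, then $\|\xi\|,\|\zeta\|\le\beta/(1-\beta)$.*

(ii) *If $\|\xi\|,\|\zeta\|\le3/(8\chi)$, then for every $t\in[0,1]$,*
$$\|\xi+tp/y^*\|\le(1-t/10)\|\xi\|,\qquad\|\zeta+tq/\sigma^*\|\le(1-t/10)\|\zeta\|.$$

PROOF. The scaling $(y,\sigma)\mapsto(y/y^*,\sigma/\sigma^*)$ preserves componentwise products. So we may assume $y^*=\sigma^*=e$, and then $(\xi,\zeta)\in L\times M$. By symmetry it suffices to treat $\xi$.

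(i) From $\xi+y\zeta=w-e$ and Lemma 2.1(i), $\|\xi/\sqrt y\|\le\beta/\sqrt{y_{\min}}$. The component where $y$ is least gives $y_{\min}\ge1-\beta$. Since $y\le(1+\|\xi\|)e$, we obtain $\|\xi\|^2/(1+\|\xi\|)\le\beta^2/(1-\beta)$. This is equivalent to the claim.

(ii) By (5), $\sigma(\xi+p)+y(\zeta+q)=\xi\zeta$. All components of $y$ and $\sigma$ lie in $[5/8,11/8]$, so Lemma 2.1(i) gives
$$\|\xi+p\|\le\tfrac85\sqrt{\tfrac{11}5}\,\chi\|\xi\|\|\zeta\|\le0.9\|\xi\|.$$
Conclude by convexity of the norm. ∎

**The monotone case.** The next lemma is the barrier argument of Bonnans and Gonzaga, with explicit constants. Let $\Phi(y)=\sum\psi(y_i/y_i^*)$.

**LEMMA 4.4.** *Let $\kappa=0$ and $\tau\ge0$. Assume either that $(y,\sigma)$ is normalized and $\tau\le w_{\min}/(2\sqrt r)$, or that $\|w-e\|\le0.255$ and $\tau\le1$. Then $\|\tau h\|_\infty\le1/2$, and*
$$\Phi(y+\tau p)\le\Phi(y)-\tau\|h\|_w^2/20 .$$

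PROOF. Here $L\perp M$. So $p^T\sigma^*=0$, and the inner product of (5) with $h$ gives $e^Th=\|h\|_w^2$. The change in $\Phi$ is therefore $-\tau\|h\|_w^2+\sum\psi(1+\tau h_i)$.

In the first case, (7) gives $|\tau h_i|\le1/2$, and (8) gives $\psi(1+\tau h_i)\le\tau w_ih_i^2/2$. In the second, (6) gives $\|h\|\le0.255/0.745<0.35$, and (8) gives $\psi(1+\tau h_i)\le0.68\,\tau h_i^2\le0.95\,\tau w_ih_i^2$. ∎

## 5. Asymptotics of the Newton step

Consider one iteration $z^+=z+\theta(u,v)$ of Algorithm 3.1, with $\lambda=\theta\gamma$. The inequality in the first lemma replaces the assumption of R-linear convergence.

**LEMMA 5.1.** *We have $u/x=O(1)$, $v/s=O(1)$ and*

$$
\sqrt{\mu^+}\le(1-3\theta/8+\lambda/\epsilon)\sqrt\mu. \tag{9}
$$

PROOF. The first two claims follow from Lemma 2.1(i) and $xs\approx\mu$. By (3),
$$4u_iv_i\le\frac{(\gamma\mu-x_is_i)^2}{x_is_i}\le\frac{\gamma\mu}\epsilon+x_is_i .$$
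Hence $\mu^+=(1-\theta+\lambda)\mu+\theta^2u^Tv/n\le(1-3\theta/4+2\lambda/\epsilon)\mu$. Now use $\sqrt{1+t}\le1+t/2$. ∎

**Comparison with the reduced direction.** Let $y(x)$ be the orthogonal projection of $x_B$ on $\mathscr X$. For a scale $m>0$, put
$$
y=y(x),\qquad\sigma=s_B/m,\qquad\tau=\lambda\mu/m,\qquad\rho=1-\theta+\tau .
$$

**LEMMA 5.2.** *Let $m\approx\mu$, and let $\mu$ be small enough. Then $y=x_B+O(\sqrt\mu)$, and $(y,\sigma)$ lies in a fixed compact subset of $\mathscr Z$. Moreover,*

$$
\theta u_B=\tau p+O(\theta\sqrt\mu),\qquad y(x^+)=y+\tau p+O(\theta\sqrt\mu), \tag{10}
$$
$$
s_B^+/m=\rho\sigma+\tau q+O(\theta\sqrt\mu), \tag{11}
$$
$$
\tau\le2\lambda w_{\min}/\epsilon. \tag{12}
$$

*The constants depend on $m$ only through the bounds on $m/\mu$.*

PROOF. Let $P$ be the orthogonal projector on $L$. On $W$, the linear map $(u,v)\mapsto u_B-Pu_B$ vanishes whenever $(u_T,v)=0$. It is therefore $O(\|u_T\|+\|v\|)$.

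Apply this to $(x-\bar x,s)$ and to the Newton direction. Lemmas 2.2 and 5.1 give $x_B-y=O(\sqrt\mu)$ and $u_B-Pu_B=O(\sqrt\mu)$. For small $\mu$ we thus have $y\ge x_B/2$, $y\approx1$ and $\sigma\approx1$. In particular $\tau/w_i=\lambda\mu/(y_is_i)\le2\lambda/\epsilon$, which is (12).

The rows of (3) in $B$, divided by $m$, now read
$$
\sigma\,(Pu_B)+y\,(s_B+v_B)/m=(\gamma\mu/m)e+O(\sqrt\mu).
$$
Subtract $\gamma\mu/m$ times (5), and apply Lemma 2.1(i) in $L\times M$:
$$
Pu_B=\frac{\gamma\mu}m\,p+O(\sqrt\mu),\qquad\frac{s_B+v_B}m=\frac{\gamma\mu}m(\sigma+q)+O(\sqrt\mu).
$$
Since $y(x^+)=y+\theta Pu_B$ and $s_B^+=(1-\theta)s_B+\theta(s_B+v_B)$, we obtain (10) and (11). ∎

## 6. Convergence on the optimal face

Assume the hypotheses of Theorem 3.2, and put $y^k=y(x^k)$. We look for numbers $V_k\ge0$ that control $\|y^k-y^*\|$ and satisfy

$$
V_{k+1}\le(1-\omega\lambda_k)V_k+K\theta_k\sqrt{\mu_k}, \tag{13}
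$$

with constants $\omega\in(0,1]$ and $K>0$. The errors in (13) need not be summable, but (9) absorbs them.

**LEMMA 6.1.** *If (13) holds for $j\le k<l$, then*
$$
V_l\le V_j\exp\Big(-\omega\sum_{k=j}^{l-1}\lambda_k\Big)+K'\sup_{k\ge j}\sqrt{\mu_k},
$$
*where $K'$ depends only on $K$, $\omega$ and $\epsilon$.*

PROOF. Put
$$U_k=V_k+\tfrac83K\sqrt{\mu_k},\qquad C=\tfrac83K\Big(1+\frac1{\omega\epsilon}\Big)\sup_{k\ge j}\sqrt{\mu_k}.$$
By (9) and (13), $U_{k+1}\le(1-\omega\lambda_k)U_k+\omega\lambda_kC$. Hence $U_l\le U_j\prod_{k=j}^{l-1}(1-\omega\lambda_k)+C$, which implies the claim. ∎

**LEMMA 6.2.** *If $r\ge1$, there are $V_k\ge0$ such that (13) holds and $\|y^k-y^*\|=O(V_k)$ for all large $k$.*

PROOF. Call $k$ a *visit* if $z^k\in\mathcal N_\alpha$. At a visit we use the scale $m_k=\mu_k$. Then $\tau_k=\lambda_k\le1$ and $\|w^k-e\|\le\alpha+o(1)$.

The *normalizing scale* is $(y^k)^Ts_B^k/r\approx\mu_k$. Among all scales $m$, it minimizes $\Psi(y^k,s^k_B/m)$.

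Since $\sqrt\psi$ is locally Lipschitz on $(0,\infty)$, the functions $\sqrt\Phi$ and $\sqrt\Psi$ are Lipschitz on compact sets of positive vectors.

*Case 1: $\kappa=0$.* Use the normalizing scale when $k$ is not a visit. By (A) and (12), Lemma 4.4 applies for every large $k$. By Lemma 4.1, $\|h^k\|_{w^k}^2\approx\|y^k-y^*\|^2\approx\Phi(y^k)$. As $\tau_k\approx\lambda_k$, there is $\omega>0$ with
$$\sqrt{\Phi(y^k+\tau_kp^k)}\le(1-\omega\lambda_k)\sqrt{\Phi(y^k)}.$$
By (10), $V_k=\sqrt{\Phi(y^k)}$ has the required properties.

*Case 2: $\kappa>0$, with finitely many visits.* Use the normalizing scale for all large $k$, and put $V_k=\sqrt{\Psi(y^k,\sigma^k)}$. Lemma 4.1 gives $\|y^k-y^*\|=O(V_k)$. By (A), (B) and (12), Lemma 4.2 applies, and $\rho_k\ge1-\bar\theta$. Using (10) and (11),
$$
V_{k+1}\le\sqrt{\Psi\big(y^{k+1},s_B^{k+1}/(\rho_km_k)\big)}\le(1-\eta\tau_k/12)V_k+O(\theta_k\sqrt{\mu_k}).
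$$

*Case 3: $\kappa>0$, with infinitely many visits.* Start from a late visit. Whenever $k+1$ is not a visit, put $m_{k+1}=\rho_km_k$; in this situation (B) gives $\rho_k\ge1-\bar\theta$. Call $k$ *good* if $\|\xi^k\|,\|\zeta^k\|\le3/(8\chi)$. We show that all large $k$ are good.

Suppose that $k$ is good. Then $\frac58\sigma^*\le\sigma^k\le\frac{11}8\sigma^*$, so $m_k\approx\mu_k$ and $\tau_k\approx\lambda_k$, with constants independent of $k$. Also $\tau_k\le1$. This is clear at a visit, and otherwise (12) and $\bar\lambda\le\epsilon/4$ give $\tau_k\le\frac12(11/8)^2<1$.

By Lemma 4.3(ii) and (10), inequality (13) holds at $k$ for $V=\|\xi\|$. If $k+1$ is not a visit, (11) gives
$$\sigma^{k+1}=\sigma^k+(\tau_k/\rho_k)q^k+O(\theta_k\sqrt{\mu_k}),\qquad\tau_k/2\le\tau_k/\rho_k\le1.$$
So (13) then holds for $V=\|\zeta\|$ too. The constants $\omega$ and $K$ are the same for all good $k$.

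At a visit $j$, Lemma 4.3(i) gives $\|\xi^j\|,\|\zeta^j\|\le1/(3\chi)+o(1)$, so late visits are good. Let $l$ not be a visit, let $j$ be the last visit before $l$, and suppose that $j,\dots,l-1$ are good. By Lemma 6.1,
$$\|\xi^l\|,\ \|\zeta^l\|\le1/(3\chi)+o(1),$$
where the error tends to zero as $j\to\infty$, uniformly in $l$. Since $1/3<3/8$, induction shows that all large $k$ are good. Take $V_k=\|\xi^k\|$. ∎

**Proof of Theorem 3.2.** If $r=0$, then $\mathscr F=\{0\}$. Lemmas 2.2 and 5.1 give $z^k=O(\sqrt{\mu_k})$ and $z^{k+1}-z^k=O(\theta_k\sqrt{\mu_k})$, and all claims follow.

Let $r\ge1$. Lemmas 2.2, 4.1 and 5.1, together with (10) for $m=\mu_k$, give

$$
\|z^{k+1}-z^k\|=O\big(\lambda_k\|y^k-y^*\|+\theta_k\sqrt{\mu_k}\big). \tag{14}
$$

Suppose that $\sum\lambda_k=\infty$. Take $V_k$ from Lemma 6.2, and in Lemma 6.1 let first $l$ and then $j$ tend to infinity. We get $V_k\to0$. Hence $y^k\to y^*$ and $z^k\to z^*$, which proves (ii).

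Suppose that $\sum\lambda_k<\infty$. Summing (9) gives $\sum\theta_k\sqrt{\mu_k}<\infty$, so $(z^k)$ converges by (14). The limit is a solution, and it has $x_B>0$ by Lemma 2.2. This completes (i).

Finally, if $\sum\theta_k\sqrt{\mu_k}<\infty$, summing (13) gives $\sum\lambda_kV_k<\infty$. Then (14) yields (iii). ∎

## 7. A problem with periodic iterates

We now prove Theorem 3.3. Auxiliary symbols are local to this section.

The constraints will have the form $x\in\hat x+L$, $s\in M$. We first describe periodic motions of a single coordinate. We then combine many of them so that the constraints hold in the limit of zero centering. The implicit function theorem gives the orbits with positive centering.

**Motions of one coordinate.** Index $\mathbb R^7$ by $k=0,\dots,6$, modulo 7, with unit vectors $e_k$. Let $H=\{h\in\mathbb R^7\mid\sum h_k=0\}$. For $a=(x,h)\in\mathbb R\times H$ and $t\in\mathbb R$, consider the linear system in $\sigma\in\mathbb R^7$

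$$
h_k\sigma_k+\Big(x+t\sum_{j=0}^{k-1}h_j\Big)\sigma_{k+1}=1,\qquad k=0,\dots,6. \tag{15}
$$

When it is nonsingular, denote its solution by $S(a,t)$. At $t=0$ its determinant is $D(a)=x^7+h_0h_1\cdots h_6$, and
$$
S(a):=S(a,0)=\frac{N(a)}{D(a)},\qquad N_k=\sum_{j=0}^6(-1)^jx^{6-j}h_{k-1}\cdots h_{k-j}.
$$

Call $a$ *admissible* if $x>0$, $D(a)\ne0$ and $S(a)>0$. The admissible set is open and contains $(1,0)$. The outer product $Z(a)=h\,S(a)^T$ lies in the space $\mathscr H$ of $7\times7$ matrices with columns in $H$.

**LEMMA 7.1.** *Let $Z\in\mathscr H$ satisfy $\sum_kZ_{kk}=0$ and $\sum_kZ_{k,k+1}<0$. Then $Z$ is interior, in $\mathscr H$, to the convex cone generated by the $Z(a)$ with $a$ admissible.*

PROOF. Let $\ell(X)=\sum A_{kj}X_{kj}$ be a nonzero functional on $\mathscr H$ that is nonnegative on the cone. By separation, it suffices to prove $\ell(Z)>0$.

Given $\sigma>0$, put
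$$
x=\frac{\sum1/\sigma_k}{\sum\sigma_{k+1}/\sigma_k},\qquad h_k=\frac{1-x\sigma_{k+1}}{\sigma_k}.
$$
Then $h\in H$, and (15) holds with $t=0$. Moreover $D(x,h)$ is a rational function of $\sigma$, equal to 1 at $\sigma=e$. So $(x,h)$ is admissible for a dense set of $\sigma$. By continuity, $\ell(h\sigma^T)\ge0$ for all $\sigma>0$.

Take $k,l$ such that $k,k+1,l,l+1$ are distinct. Set $\sigma_k=\sigma_l=\tau^2$, $\sigma_{k+1}=1-\tau$ and $\sigma_{l+1}=1+\tau$, and fix the other entries at arbitrary positive values. As $\tau\to0$, we have $x=1+O(\tau^2)$ and $\tau h\to e_k-e_l$.

Both signs of $\tau$ are allowed, so the limit $\sigma^0$ of $\sigma$ satisfies $\sum_j(A_{kj}-A_{lj})\sigma^0_j=0$. Varying the free entries, we obtain
$$
A_{kj}=A_{lj}\quad(j\ne k,k+1,l,l+1),\qquad A_{k,k+1}+A_{k,l+1}=A_{l,k+1}+A_{l,l+1}.
$$

Fix a column $j$. Any two of the five rows $k\ne j-1,j$ are linked by a chain of nonadjacent pairs of such rows, so these five entries are equal. Subtracting a constant from a column does not change $\ell$ on $\mathscr H$, so we may take them to be zero. The second relation then shows that all $A_{k,k+1}$ have a common value $-\beta$.

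Next take $a=(1,\tau h)$ with $h\in H$ and $\tau$ small. Then $S_k(a)=1-\tau h_{k-1}+O(\tau^2)$. The first-order term of $\ell(Z(a))$ is $\tau\sum A_{kk}h_k$. It must vanish, so all $A_{kk}$ have a common value $\beta'$. The second-order term gives
$$\beta\|h\|^2\ge\beta'\sum_k h_kh_{k-1}.$$
The choices $h=e_0-e_1$ and $h=e_0+e_1-e_3-e_4$ yield $|\beta'|\le2\beta$. Since $\ell\ne0$, we have $\beta>0$, and $\ell(Z)=-\beta\sum Z_{k,k+1}>0$. ∎

Let $S'$ be the derivative of $a\mapsto S(a)$. For linear maps $Y:H\to\mathbb R\times H$ and $\Gamma:H\to\mathbb R^7$, define
$$
J_a(Y,\Gamma)=(\Gamma h)^TS'(a)\,Yh,\qquad a=(x,h).
$$

**LEMMA 7.2.** *If $Y\ne0$ and $\Gamma\ne0$, the function $a\mapsto J_a(Y,\Gamma)$ on the admissible set is not a linear combination of the entries of $Z(a)$.*

PROOF. Suppose that it is. Then $D\,J_a(Y,\Gamma)$ is a polynomial in $a$. By the quotient rule, $D$ divides the product of the two polynomials
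$$(\Gamma h)^TN(a)\qquad\text{and}\qquad D'(a)\,Yh .$$

Let $\mathbb F$ be the field of rational functions on $H$. The forms $h_k$ are pairwise nonproportional on $H$, so $D$ is irreducible in $\mathbb F[x]$ by Eisenstein's criterion at $h_0$. Both polynomials have degree less than 7 in $x$. Hence one of them is zero.

In the field $\mathbb F[x]/(D)$ we have $N_0\ne0$ and $xN_{k+1}=-h_kN_k$. So $N_k$ is a nonzero $\mathbb F$-multiple of $N_0x^{-k}$, and $N_0,\dots,N_6$ are linearly independent over $\mathbb F$. Since $\Gamma\ne0$, the first polynomial is not zero.

Write $Yh=(\dot x,\dot h)$, whose entries are linear forms in $h$. The second polynomial is
$$7x^6\dot x+\sum_k\dot h_k\prod_{l\ne k}h_l.$$
If it is zero, then $\dot x=0$ and each $h_k$ divides $\dot h_k$. Thus $\dot h_k=\nu_kh_k$ with constants satisfying $\sum\nu_k=0$. As $\dot h\in H$ for all $h\in H$, the $\nu_k$ are equal. Hence $Y=0$, a contradiction. ∎

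**Four groups of coordinates.** Put $\delta=c/3$. Define $V_j\in H$ and $I_j\in\mathbb R^7$ by
$$
V_1=e_1-e_5,\qquad V_2=e_3-e_5,\qquad V_3=V_1+V_2,\qquad V_4=V_1-V_2,
$$
$$
I_3=(4+2\delta)e_2-(4+3\delta)e_4,\qquad I_4=-(4+\delta)e_2-4e_4,
$$
$$
I_1=-I_3-I_4,\qquad I_2=(1+\delta)I_4-I_3 .
$$
Each matrix $V_jI_j^T$ has zero diagonal, and its entries $(k,k+1)$ sum to $-\delta$. So Lemma 7.1 applies to it.

Choose a finite set $\mathscr A$ of admissible points with two properties:

- Each $V_jI_j^T$ is interior to the cone generated by the $Z(a)$, $a\in\mathscr A$.
- Restriction to $\mathscr A$ is injective on the finite-dimensional space of functions spanned by the entries of $Z(a)$ and all the $J_a(Y,\Gamma)$.

Each property holds for some finite set and survives enlargement, so $\mathscr A$ exists.

By the first property, the vectors $h$ occurring in $\mathscr A$ span $H$, and there are weights $m_{ja}>0$ with

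$$
\sum_{a\in\mathscr A}m_{ja}Z(a)=V_jI_j^T,\qquad j=1,\dots,4. \tag{16}
$$

By the second property and Lemma 7.2, for any $Y\ne0$ and $\Gamma\ne0$ there is $\nu\in\mathbb R^{\mathscr A}$ with

$$
\sum_a\nu_aZ(a)=0,\qquad\sum_a\nu_aJ_a(Y,\Gamma)\ne0. \tag{17}
$$

For $g\in\{1,1+\delta\}$, consider quadruples $f=(f_1,\dots,f_4)$ of linear maps on $H$ such that

$$
f_3V_3=f_1V_1+f_2V_2,\qquad f_4V_4=f_1V_1-g\,f_2V_2 . \tag{18}
$$

If two of the four values $f_jV_j$ vanish, then all do. We use the following spaces of such quadruples:

- $\mathscr B_g$, the real-valued ones, of dimension 22;
- $\mathscr Y$, those with values in $\mathbb R\times H$ and $g=1$, of dimension 154;
- $\mathscr G$, those with values in $\mathbb R^7$ and $g=1+\delta$, of dimension 154.

Put $J^j=\sum_am_{ja}J_a$, and define $J(Y,\Gamma)=\sum_jJ^j(Y_j,\Gamma_j)$ on $\mathscr Y\times\mathscr G$.

**LEMMA 7.3.** *The positive weights in (16) can be chosen so that the bilinear form $J$ is nondegenerate.*

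PROOF. We use a familiar rank argument (compare Flanders 1962). Let $E,E'$ be bilinear forms with $E(Y,\cdot)=0$, $E(\cdot,\Gamma)=0$ and $E'(Y,\Gamma)\ne0$. Then $E+\tau E'$ has larger rank than $E$ for small $\tau\ne0$. Indeed, bordering a maximal nonsingular block of $E$ with $Y$ and $\Gamma$ gives a minor of $E+\tau E'$ equal to a nonzero multiple of $\tau$, plus $O(\tau^2)$.

First choose the weights of each group $j$ to maximize the rank of $J^j$ on $\{Y\mid YV_j=0\}\times\{\Gamma\mid\Gamma V_j=0\}$. The two factors have equal dimension. If this restriction were degenerate, adding a small multiple of a vector $\nu$ from (17) would increase its rank, while preserving (16) and positivity. So all four restrictions can be made nondegenerate.

Among the weights with this open property, maximize the rank of $J$. Suppose that $J(Y,\cdot)=0$ and $J(\cdot,\Gamma)=0$, with $Y\ne0$ and $\Gamma\ne0$.

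If two of the $Y_j$ were zero, we would have $Y_jV_j=0$ for all $j$. Test $Y$ against quadruples whose only nonzero entry is in position $j$ and annihilates $V_j$. These lie in $\mathscr G$, so $Y_j=0$ for every $j$, which is false. Hence at least three $Y_j$ are nonzero, and likewise at least three $\Gamma_j$.

Some $j$ therefore has $Y_j\ne0$ and $\Gamma_j\ne0$. Perturbing the weights of that group by (17) increases the rank of $J$, a contradiction. ∎

**The problem.** Fix such weights and a large number $K$. For each pair $(j,a)$ create $\lfloor Km_{ja}\rfloor$ coordinates $i$, with
$$
j(i)=j,\qquad a_i=(\hat x_i,h^i)=a,\qquad d_i=\frac{Km_{ja}}{\lfloor Km_{ja}\rfloor}\in[1,1+\delta].
$$
Let $n$ be the total number of coordinates, and define
$$
L=\{(f_{j(i)}h^i)_i\mid f\in\mathscr B_1\},\qquad
M=\{(d_if_{j(i)}h^i)_i\mid f\in\mathscr B_{1+\delta}\}^\perp .
$$
The $h^i$ of each group span $H$, so $\dim L=22$ and $\dim M=n-22$. The constraints $x\in\hat x+L$, $s\in M$ thus consist of $n$ equations. They define a problem (P) with $W=L\times M$, and $(\hat x,0)$ is a strictly complementary solution.

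**LEMMA 7.4.** *This problem is $P_*(\kappa)$.*

PROOF. Let $u\in L$ come from $f\in\mathscr B_1$, and put $\phi_j=f_jV_j$. Let $v\in M$. The functional $f'\mapsto\sum_i d_iv_if'_{j(i)}h^i$ vanishes on $\mathscr B_{1+\delta}$, so it is a combination of the two relations (18). Hence there are scalars $\iota_j$ with
$$
\sum_{j(i)=j}d_iv_ih^i=\iota_jV_j,\qquad\iota_1=-\iota_3-\iota_4,\qquad\iota_2=(1+\delta)\iota_4-\iota_3 .
$$

Put $P_j=\sum_{j(i)=j}d_iu_iv_i=\phi_j\iota_j$ and $\pi=\phi_2\iota_4$. Since $\phi_3=\phi_1+\phi_2$ and $\phi_4=\phi_1-\phi_2$, we have $\sum P_j=\delta\pi$.

We claim that $|\pi|\le\sum|P_j|$. Otherwise, after changing the sign of $u$ if necessary, $\pi>\sum|P_j|$. Then
$$
\phi_1\iota_4=\pi+P_4>0,\qquad\phi_2\iota_3=(1+\delta)\pi-P_2>0,\qquad\phi_1\iota_3=-\pi-P_4-P_1<0 .
$$
This contradicts $(\phi_1\iota_3)\pi=(\phi_1\iota_4)(\phi_2\iota_3)$.

Finally, $\sum|P_j|\le(1+\delta)\|uv\|_1$, so
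$$
|u^Tv|\le\Big|\sum_jP_j\Big|+\delta\|uv\|_1\le\delta(2+\delta)\|uv\|_1\le c\,\|uv\|_1.\qquad∎
$$

**Proof of Theorem 3.3.** For $(Y,t)$ near zero in $\mathscr Y\times\mathbb R$, define a linear functional $G(Y,t)$ on $\mathscr G$ by
$$
G(Y,t)\,\Gamma=\sum_id_i\,(\Gamma_{j(i)}h^i)^T\,S\big(a_i+Y_{j(i)}h^i,\,t\big).
$$
By (16), (18) and the definition of the $I_j$,
$$G(0,0)\,\Gamma=K\sum_j(\Gamma_jV_j)^TI_j=0.$$
The derivative of $G$ in $Y$ at $(0,0)$ is $KJ$, which is nondegenerate. So for all small $t$ there is $Y(t)$ with $G(Y(t),t)=0$, and $Y(t)\to0$ as $t\to0$.

Fix a small $t>0$ and put $a_i'=a_i+Y_{j(i)}(t)h^i$. Define vectors $x^0,p^k,\sigma^k\in\mathbb R^n$ by
$$
a_i'=\big(x_i^0,(p_i^0,\dots,p_i^6)\big),\qquad\sigma_i^k=S_k(a_i',t).
$$
Extend $p^k$ and $\sigma^k$ with period 7, and put $x^{k+1}=x^k+tp^k$. Since $p^0+\dots+p^6=0$, the sequence $(x^k)$ has period 7. It is not constant, because the $h^i$ span $H$ and $Y(t)$ is small.

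We check feasibility. Each scalar component of $Y(t)$ belongs to $\mathscr B_1$. So does the quadruple whose four entries are all $h\mapsto h_k$, by the definition of $V_3$ and $V_4$. Hence $p^k\in L$ and $x^k\in\hat x+L$. Taking $\Gamma_j=e_kf_j$ with $f\in\mathscr B_{1+\delta}$ in $G(Y(t),t)\Gamma=0$ gives $\sigma^k\in M$.

As the $a_i$ are admissible, $x^k\approx1$ and $\sigma^k\approx1$, uniformly in $k$ and in small $t$. Put $s^k=t^{k+1}\sigma^k$. Then $\mu_k\approx t^{k+1}$, and $(x^k,s^k)\in F_\epsilon$ with $\epsilon$ independent of $t$.

By (15), $\sigma^kp^k+x^k\sigma^{k+1}=e$. Multiplying by $t^{k+2}$ gives
$$
s^k(x^{k+1}-x^k)+x^k(s^{k+1}-s^k)=t^{k+2}e-x^ks^k .
$$
This is a full Newton step (3), with $\gamma_k=t^{k+2}/\mu_k\approx t$. Also $\mu_{k+1}/\mu_k\approx t$. For $t$ small enough, both quantities are at most $\lambda$. ∎

**Concluding remarks.** For monotone problems, the reduced direction of the large variables is a descent direction for the barrier, whatever the small variables are. A small enough $\theta_k\gamma_k$ is then all that convergence requires. Theorem 3.3 shows that this can fail for every positive $\kappa$. Theorem 3.2 restores convergence by controlling the small variables too, through proximity to the central path or through the steplength.

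The example only rules out the cap $\bar\theta=1$. Its dimension depends on $\kappa$, and we have not estimated it. We do not know whether $2/(1+\chi)$ is the best cap, and we do not claim that $\alpha$ or $\bar\lambda$ is optimal.
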